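# Stochastic Maximum Principle for Control Systems with Arbitrary Adapted Time-varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global stochastic maximum principle for systems with finitely many uncontrolled random delays in the state and the control. The delays are only assumed to be progressively measurable. Controls are predictable, their domain need not be convex, and they enter the diffusion. The coefficients are twice continuously differentiable in the state and satisfy standard bounds. Besides the Hamiltonian terms, the principle contains a random measure carried by the *holds*, which are the instants whose control value stays in use for a positive length of time. For a control domain with at least two points, this measure can be omitted for all coefficients if and only if there are almost surely no holds. In a linear quadratic problem with Poisson sampling, the new condition characterizes the optimal controls, while the condition without the hold measure can have no solution.

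## 1 Introduction

Let $\tau_0(t)=t$, and let $\tau_1,\dots,\tau_N$ be progressively measurable processes with $0\le\tau_i(t)\le t$. For a path $y$, write $\mathbf y_t=(y_{\tau_0(t)},\dots,y_{\tau_N(t)})$. We consider the state equation

$$dX_t=b(t,\mathbf X_t,\mathbf u_t)\,dt+\sigma(t,\mathbf X_t,\mathbf u_t)\,dW_t,\qquad X_0=x,\tag{1.1}$$

and minimize

$$J(u)=E\Big[\int_0^Tf(t,\mathbf X_t,\mathbf u_t)\,dt+g(X_T)\Big]\tag{1.2}$$

over predictable controls with values in a set $U$.

Li and Han [11] study this problem for one increasing differentiable delay, independent of $W$, and a convex set $U$. They obtain a first-order variational inequality. Their adjoint equation is an anticipated backward equation, which they solve under a smallness condition.

Anticipated backward equations were introduced by Peng and Yang [17] and applied to delayed control by Chen and Wu [3]. Without delay, the principle for nonconvex $U$ and controlled diffusion is due to Peng [16]. For a constant delay it was obtained by Meng and Shi [14] under an extra condition, which Meng, Shi, Wang and Zhang [15] removed. Guatteri and Masiero [8] allow state delays given by a fixed finite measure, and F. Li [10] treats delayed forward-backward systems. Liu and Wang [12] treat evolution equations with jumps, measure delays and convex $U$. An early result for a variable delay is due to Agayeva [1]. We know of no earlier global principle for random delays that are non-monotone or that hold a control value.

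Such delays occur when a command is kept until the next one arrives, as when $\tau(t)$ is the last jump time of a Poisson process. A short spike in the control then has, with small probability, an effect that is not small. Two related phenomena are known. Hamiltonian minimization can fail for deterministic sampled-data controls; see Bourdin and Trélat [2]. For controlled jumps, Song, Tang and Wu [18] use spikes that avoid the jump times, and the preprint [19] retains an exact remainder at each jump. Our hold measure is an analogue of that remainder. Here, however, there may be infinitely many holds, and they need not begin at stopping times.

Under assumption (H) of Section 2, we prove the following.

1. The adjoint equation is well posed for all such delays, in a general filtration and without a smallness condition (Lemma 3.3).
2. The total effect of spike variations has an exact limit, which gives a global maximum principle (Theorem 3.1).
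3. If $U$ has at least two points, the Hamiltonian terms alone give a necessary condition for all coefficients exactly when there are no holds (Theorem 3.9).

For convex $U$ and $C^1$ data with standard bounds, we also extend the inequality of [11] to all these delays (Theorem 3.10).

We borrow the duality construction of the first adjoint process from the transposition method [13]. The definition of the second adjoint process through the linearized flow follows [5, 6]. The exact increment formula is a classical device, also used in [19]. The main new step is to treat all the spikes of a partition together, with estimates independent of their number.

Section 2 contains the estimates for the state equation and the definition of holds. Section 3 proves the maximum principle. Section 4 solves a linear quadratic problem.

## 2 Stochastic differential equations with time-varying delays

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions, and let $W$ be an $m$-dimensional $(\mathcal F_t)$-Brownian motion. The state takes values in $\mathbb R^d$, and $U$ is a nonempty Borel subset of a Euclidean space.

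We write $\|y\|=\sup_{t\le T}|y_t|$, and $\|\cdot\|_\kappa$ for the norm of $L^\kappa(\Omega)$. For a random set of times $D$, $|D|$ is its Lebesgue measure. The space of progressive processes in $L^2(dt\times\mathbb P)$ is $\mathbb H^2$. Products of vectors or matrices of equal size are scalar products. The arguments of the coefficients are $\mathbf x=(x_0,\dots,x_N)$ and $a=(a_0,\dots,a_N)$.

**(H)** The functions $b,\sigma,f$ are progressively measurable, jointly with $(\mathbf x,a)$, and $g$ is $\mathcal F_T\otimes\mathcal B(\mathbb R^d)$-measurable. They are $C^2$ in the state variables. For a constant $L$,

$$|b_{\mathbf x}|+|\sigma_{\mathbf x}|+|b_{\mathbf{xx}}|+|\sigma_{\mathbf{xx}}|+|f_{\mathbf{xx}}|+|g_{xx}|+|g(0)|+|g_x(0)|\le L,$$

$$|b(t,0,a)|+|\sigma(t,0,a)|+|f_{\mathbf x}(t,0,a)|+|f(t,0,a)|^{1/2}\le L(1+|a|).$$

An *input* is a progressive $U^{N+1}$-valued process $a$ with $E\int_0^T|a_t|^\kappa dt<\infty$ for all $\kappa\ge1$. A predictable $U$-valued process $u$ is *admissible* if $\mathbf u$ is an input. We write $X^a$ and $\mathcal J(a)$ for the state and the cost obtained by putting $a$ in place of $\mathbf u$.

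We use two standard inequalities [4, Chapter VI], valid for $\kappa\ge1$.

- If $V$ is a raw increasing process, its dual predictable projection satisfies $\|V^{\rm p}_T\|_\kappa\le\kappa\|V_T\|_\kappa$.
- (Garsia–Neveu.) Let $V$ be continuous, adapted and increasing, with $V_0=0$. If $E[V_T-V_S\mid\mathcal F_S]\le E[\zeta\mid\mathcal F_S]$ for all stopping times $S\le T$, then $\|V_T\|_\kappa\le\kappa\|\zeta\|_\kappa$.

**Lemma 2.1.** *Let $dY^k=B^kdt+\Sigma^kdW$, $Y^k_0=0$, be a finite family of Itô processes. Suppose that*

$$|B^k_t|\le L'\sup_{s\le t}|Y^k_s|+\beta^k_t,\qquad|\Sigma^k_t|\le L'\sup_{s\le t}|Y^k_s|+\chi^k_t,$$

*where $\beta^k,\chi^k\ge0$ are measurable but need not be adapted. For $\kappa\ge2$,*

$$E\Big(\sum_k\|Y^k\|^2\Big)^{\kappa/2}\le C\,E\Big(\sum_k\Big[\Big(\int_0^T\beta^k_tdt\Big)^2+\int_0^T(\chi^k_t)^2dt\Big]\Big)^{\kappa/2}.\tag{2.1}$$

*The constant depends only on $\kappa,L',T$. For a single process, (2.1) also holds for $1\le\kappa<2$.*

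*Proof.* Let $M^k$ be bounded continuous martingales starting from zero, and put $V_t=\sum_k\sup_{s\le t}|M^k_s|^2$. The conditional Doob inequality gives

$$E[V_T-V_S\mid\mathcal F_S]\le4E\Big[\sum_k|M_T^k|^2\,\Big|\,\mathcal F_S\Big].$$

Apply the Garsia–Neveu inequality, and then the Burkholder–Davis–Gundy (BDG) inequality in Euclidean space, whose constant does not depend on the dimension. This gives

$$\Big\|\Big(\sum_k\|M^k\|^2\Big)^{1/2}\Big\|_\kappa\le c_\kappa\Big\|\Big(\sum_k\langle M^k\rangle_T\Big)^{1/2}\Big\|_\kappa.\tag{2.2}$$

By localization, (2.2) holds for continuous local martingales. For one martingale it is the BDG inequality, valid for all $\kappa\ge1$.

After stopping, we may assume that $\phi(t)=\|(\sum_k\sup_{s\le t}|Y^k_s|^2)^{1/2}\|_\kappa$ is finite. Let $F^\kappa$ be the expectation on the right of (2.1). By (2.2),

$$\phi(t+h)\le\phi(t)+L'(h+c_\kappa\sqrt h)\,\phi(t+h)+(1+c_\kappa)F.$$

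Choose $h$ with $L'(h+c_\kappa\sqrt h)\le1/2$, iterate, and remove the stopping. ∎

**Lemma 2.2.** *Under (H), every input $a$ determines a unique continuous solution $X^a$, and $\|X^a\|$ has all moments. For two inputs, $X^a=X^{\tilde a}$ almost surely on the event $\{a_t=\tilde a_t\text{ for a.e. }t\}$.*

*Proof.* We have $|\mathbf y_t-\mathbf z_t|\le\sqrt{N+1}\sup_{s\le t}|y_s-z_s|$. Hence the Picard map is a contraction for the norm $(E\sup|y|^2)^{1/2}$ on successive intervals of a fixed small length. Lemma 2.1 gives the moments.

For the last assertion, let $S=T\wedge\inf\{t:|\{s\le t:a_s\ne\tilde a_s\}|>0\}$. This is a stopping time. Lemma 2.1 shows that the two solutions agree on $[0,S]$, and $S=T$ on the stated event. ∎

We call the last assertion *locality*. The event in it may depend on the future.

Let $\mathcal T(t)=\{\tau_0(t),\dots,\tau_N(t)\}$, regarded as a set, and put

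$$\ell_t(r)=|\{s\le t:r\in\mathcal T(s)\}|.$$

Thus $\ell_t(r)$ is the length of time, up to $t$, during which the value $u_r$ has been in use. An instant $r$ is a **hold** if $\ell_T(r)>0$.

The function $t\mapsto\ell_t(r)$ is continuous, and each process $\ell_t(\tau_i(t))$ is progressive. Moreover, $\sum_r\ell_T(r)\le NT$, and for $\delta>0$,

$$|\{t:r\in\mathcal T(t),\ \ell_t(r)<\delta\}|=\ell_T(r)\wedge\delta.\tag{2.3}$$

By dominated convergence, $s_\delta:=\sum_r\ell_T(r)\wedge\delta$ tends to zero in $L^1$ as $\delta\downarrow0$.

At most $NT/\delta$ instants satisfy $\ell_T(r)\ge\delta$. List them as $r^\delta_1,r^\delta_2,\dots$ in the order in which $\ell_t(r)$ reaches $\delta$, breaking ties by the size of $r$. Let $S^\delta_j$ be the corresponding hitting times. Both are set to $\infty$ when the list is exhausted.

The set $\{r:\ell_t(r)\ge\delta\}$ is $\mathcal F_t\otimes\mathcal B$-measurable and has finite sections, so successive débuts enumerate it measurably. It follows that $S^\delta_j$ is a stopping time and that $r^\delta_j$ is $\mathcal F_{S^\delta_j}$-measurable.

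## 3 The maximum principle

Fix an admissible control $u^*$, with input $a^*=\mathbf u^*$ and state $X^*$. A star denotes evaluation at $(t,\mathbf X^*_t,a^*_t)$. Define

$$H(t,\mathbf x,a)=p_tb(t,\mathbf x,a)+q_t\sigma(t,\mathbf x,a)+f(t,\mathbf x,a).$$

The first adjoint equation is

$$\begin{cases}p_t=g_x(X^*_T)+V^{\rm p}_T-V^{\rm p}_t-\displaystyle\int_t^Tq_s\,dW_s-(M^\perp_T-M^\perp_t),\\[2mm]V_t=\displaystyle\sum_{i=0}^N\int_0^TH^*_{x_i}(s)\mathbf 1_{\{0<\tau_i(s)\le t\}}\,ds.\end{cases}\tag{3.1}$$

Here $V^{\rm p}$ is the dual predictable projection of $V$. A solution consists of $(p,q)\in\mathbb H^2$ and a square integrable martingale $M^\perp$ that starts from zero and is orthogonal to $W$.

Let $\Phi^t$ be the $d\times d$ matrix process that vanishes before $t$ and satisfies

$$\Phi^t_s=I+\int_t^sb^*_{\mathbf x}\boldsymbol\Phi^t_r\,dr+\int_t^s\sigma^*_{\mathbf x}\boldsymbol\Phi^t_r\,dW_r,\qquad s\ge t.$$

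The second adjoint process is

$$P_t=E[Q(\Phi^t)\mid\mathcal F_t],\qquad Q(y)=\int_0^T\mathbf y_s^\top H^*_{\mathbf{xx}}(s)\mathbf y_s\,ds+y_T^\top g_{xx}(X^*_T)y_T.\tag{3.2}$$

With $\Delta\sigma(t,a)=\sigma(t,\mathbf X^*_t,a)-\sigma^*(t)$, put

$$\Delta\mathcal H(t,a)=H(t,\mathbf X^*_t,a)-H^*(t)+\tfrac12\operatorname{tr}\big(\Delta\sigma^\top P_t\Delta\sigma\big)(t,a).$$

Let $v$ be another admissible control. Denote by $a^r_t$ the vector obtained from $a^*_t$ by replacing $u^*_r$ with $v_r$ in every component $i$ for which $\tau_i(t)=r$. The **Hamiltonian measure** is the random measure

$$G^v(B)=\int_0^T\sum_{r\in\mathcal T(t)\cap B}\Delta\mathcal H(t,a^r_t)\,dt,\qquad B\in\mathcal B([0,T]).\tag{3.3}$$

To describe the holds, set

$$h(t,\mathbf z,a)=H(t,\mathbf X^*_t+\mathbf z,a)-H(t,\mathbf X^*_t,a)-H^*_{\mathbf x}(t)\mathbf z.$$

For an input $a$, with $\xi=X^a-X^*$, define the *excess*

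$$\begin{aligned}e(a)={}&\int_0^T\Big[h(t,\boldsymbol\xi_t,a_t)-\tfrac12\operatorname{tr}\big(\Delta\sigma^\top P_t\Delta\sigma\big)(t,a_t)\Big]dt\\&+g(X^*_T+\xi_T)-g(X^*_T)-g_x(X^*_T)\xi_T.\end{aligned}\tag{3.4}$$

Let $a^{\delta,j}_t$ equal $a^{r^\delta_j}_t$ for $t\ge S^\delta_j$, and $a^*_t$ otherwise. This is an input. It changes one held value, starting when that value has been in use for time $\delta$. The **hold measure** is

$$K^v=\lim_{\delta\downarrow0}K^{v,\delta},\qquad K^{v,\delta}(B)=\sum_je(a^{\delta,j})\mathbf 1_B(r^\delta_j).\tag{3.5}$$

The lemmas below show that all these objects are well defined.

Finally, let $I_{n,1},\dots,I_{n,2^n}$ be the dyadic partition of $[0,T]$. Let $u^{n,k}$ equal $v$ on $I_{n,k}$ and $u^*$ elsewhere.

**Theorem 3.1.** *Assume (H), and let $u^*,v$ be admissible. Then*

$$\lim_{n\to\infty}\sum_{k=1}^{2^n}\big[J(u^{n,k})-J(u^*)\big]=E\big[(G^v+K^v)([0,T])\big].\tag{3.6}$$

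*If $u^*$ is optimal, then for every admissible $v$ and every predictable set $A$,*

$$E\int_{[0,T]}\mathbf 1_A\,d(G^v+K^v)\ge0.\tag{3.7}$$

*Equivalently, the dual predictable projection of $G^v+K^v$ is a nonnegative measure.*

**Remark 3.2.** (a) The limit in (3.5) is needed because holds may not be recognizable when they begin. If $\tau(t)$ is the last zero of a scalar Brownian motion $W$ before $t$, the holds are the left endpoints of the excursions. Every stopping time almost surely avoids them.

(b) Prescribed bounded state histories can be included. At times when a delay reaches before $0$, insert the history into the coefficients and set $\tau_i(t)=t$. The moving average and the delayed terminal values in [15] can be added as state coordinates. Thus the model of [15] is covered, with $P$ represented by (3.2).

**Lemma 3.3.** *Suppose only that $b^*_{\mathbf x},\sigma^*_{\mathbf x}$ are bounded, $f^*_{\mathbf x}\in\mathbb H^2$ and $g_x(X_T^*)\in L^2$. Then (3.1) has a unique solution. For $Y=\int\beta\,dt+\int\eta\,dW$ with $(\beta,\eta)\in\mathbb H^2$,*

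$$E\Big[g_x(X^*_T)Y_T+\int_0^TH^*_{\mathbf x}\mathbf Y_t\,dt\Big]=E\int_0^T(p\beta+q\eta)\,dt.\tag{3.8}$$

*Under (H), $\int_0^T(|p|^2+|q|^2)dt$ has all moments.*

*Proof.* Take $(\bar p,\bar q)\in\mathbb H^2$, and use it to form $\bar H$ and $V$. The variations of $V$ and $V^{\rm p}$ are square integrable. Write the Kunita–Watanabe decomposition

$$M_t:=E[g_x(X_T^*)+V^{\rm p}_T\mid\mathcal F_t]=M_0+\int_0^tq\,dW+M^\perp_t,$$

and put $p=M-V^{\rm p}$. Solutions of (3.1) are exactly the fixed points of the map $(\bar p,\bar q)\mapsto(p,q)$.

Since $Y$ is predictable and $Y_0=0$,

$$E\int_0^T\bar H^*_{\mathbf x}\mathbf Y\,dt=E\int Y\,dV=E\int Y\,dV^{\rm p}=E\Big[Y_TV^{\rm p}_T-\int_0^TV^{\rm p}_t\beta_t\,dt\Big].$$

Also $E[M_TY_T]=E\int_0^T(M\beta+q\eta)dt$. This proves (3.8) with $\bar H$ on the left.

Now put $\beta'=\beta-b^*_{\mathbf x}\mathbf Y$ and $\eta'=\eta-\sigma^*_{\mathbf x}\mathbf Y$. The map $(\beta,\eta)\mapsto(\beta',\eta')$ is a bijection of $\mathbb H^2$, because the linear delay equation is uniquely solvable. Therefore $(\bar p,\bar q)$ is a fixed point if and only if

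$$E\int_0^T(\bar p\beta'+\bar q\eta')\,dt=E\Big[g_x(X^*_T)Y_T+\int_0^Tf^*_{\mathbf x}\mathbf Y\,dt\Big]\quad\text{for all }(\beta',\eta')\in\mathbb H^2.\tag{3.9}$$

By Lemma 2.1, the right side is a bounded linear functional of $(\beta',\eta')$. The Riesz theorem gives exactly one fixed point.

Assume (H). Let $\kappa>2$, let $\kappa'=\kappa/(\kappa-1)$, and put $\Theta_t=\int_0^t(|p|^2+|q|^2)ds$. Let $S$ be the first time that $\Theta$ reaches a given level, capped at $T$. In (3.9), take

$$(\beta',\eta')=\mathbf 1_{[0,S]}\Theta^{\kappa/2-1}(p,q).$$

The left side is $\frac2\kappa E\Theta_S^{\kappa/2}$. By Hölder's inequality and Lemma 2.1 with exponent $\kappa'$, the right side is at most $C(E\Theta_S^{\kappa/2})^{1/\kappa'}$. Hence $E\Theta_S^{\kappa/2}$ is bounded independently of the level. ∎

Applying (3.8) to $Y=X^a-X^*$ gives the exact increment formula

$$\mathcal J(a)-\mathcal J(a^*)=E\Big[\int_0^T\Delta\mathcal H(t,a_t)\,dt+e(a)\Big].\tag{3.10}$$

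The terms containing $P$ cancel in this identity.

Put $\gamma_t=1+\|X^*\|+|\mathbf u^*_t|+|\mathbf v_t|$. From now on, $\Gamma$ denotes a nonnegative random variable that may change from line to line. Each of its moments is bounded independently of the families and partitions under consideration. In particular, a sequence that is bounded by such variables and tends to zero in probability tends to zero in every $L^\kappa$.

**Lemma 3.4.** *The process $P$ has a progressive version, up to a $dt\times\mathbb P$-null set, and $\sup_tE|P_t|^\kappa<\infty$ for all $\kappa$.*

*For each $n$, let $(\eta^{n,k})_k$ be a finite family of progressive $d\times m$ matrix processes. Suppose that $\sum_k|\eta^{n,k}_t|\le C\gamma_t$ and that $\epsilon_n:=\max_k|\{\eta^{n,k}\ne0\}|\to0$ in probability. Let*

$$dY^{n,k}=b^*_{\mathbf x}\mathbf Y^{n,k}dt+(\sigma^*_{\mathbf x}\mathbf Y^{n,k}+\eta^{n,k})\,dW,\qquad Y_0^{n,k}=0.$$

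*Then*

$$E\sum_k\Big[Q(Y^{n,k})-\int_0^T\operatorname{tr}\big((\eta^{n,k})^\top P\eta^{n,k}\big)dt\Big]\longrightarrow0.\tag{3.11}$$

*Proof.* We omit the index $n$. We have $\int_0^T|H^*_{\mathbf{xx}}|dt\le\Gamma$. Lemma 2.1 gives $\sum_k\|Y^k\|^2\le\Gamma$ and bounds the moments of $\|\Phi^t\|$ uniformly in $t$. The moment bound for $P$ follows.

*Step 1: rounding the delays upwards.* Let $t_j=jT/\nu$ for $0\le j\le\nu$, and put

$$\tau^\nu_i(s)=s\wedge\min\{t_j:t_j\ge\tau_i(s)\}.$$

Define $Y^{k,\nu},\Phi^{t,\nu},Q^\nu,P^\nu$ using these delays. The starred coefficients are left unchanged.

Let $\vec Y=(Y^k)_k$. Its diffusion coefficient has squared integral at most $\Gamma\nu^{-1/2}$ over each grid cell, and its drift is bounded by $\Gamma$. By (2.2), the $\kappa$-th moment of its oscillation on a cell is at most $C\nu^{-\kappa/4}$. Summing over the cells, for $\kappa>4$,

$$E\max_i\sup_s|\vec Y_{\tau_i(s)}-\vec Y_{\tau^\nu_i(s)}|^\kappa\le C\nu^{1-\kappa/4}.$$

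Apply Lemma 2.1 to the family $Y^k-Y^{k,\nu}$, and then use the Cauchy–Schwarz inequality. We obtain

$$\lim_{\nu\to\infty}\sup_nE\sum_k|Q(Y^k)-Q^\nu(Y^{k,\nu})|=0.\tag{3.12}$$

For fixed $t$, the path $\Phi^t$ is right-continuous, and $\tau_i\le\tau^\nu_i\le\tau_i+T/\nu$. Thus $\Phi^t_{\tau^\nu_i(s)}\to\Phi^t_{\tau_i(s)}$ for every $s$. Lemma 2.1, applied to $\Phi^t-\Phi^{t,\nu}$, and dominated convergence give

$$P^\nu_t\to P_t\quad\text{in every }L^\kappa,\text{ with bounds uniform in }t.\tag{3.13}$$

*Step 2: a finite-dimensional equation.* Fix $\nu$; in this step $\Gamma$ may depend on $\nu$. For a path $y$, put $\bar y_s=(y_{s\wedge t_j})_{0\le j\le\nu}$. Each $y_{\tau^\nu_i(s)}$ is a block of $\bar y_s$, chosen progressively. Define $\mathsf E_sz=(\mathbf 1_{\{s\le t_j\}}z)_j$. Then $Z^k=\bar Y^{k,\nu}$ solves

$$dZ^k=\mathsf AZ^kds+\sum_{l=1}^m(\mathsf C^lZ^k+\mathsf E\eta^{k,l})\,dW^l,$$

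where $\mathsf A,\mathsf C^l$ are bounded progressive matrices and $\eta^{k,l}$ is the $l$-th column of $\eta^k$.

Let $\Psi$ be the fundamental matrix of this equation. Both $\|\Psi\|$ and $\|\Psi^{-1}\|$ have all moments, and

$$\bar\Phi^{t,\nu}_s=\mathbf 1_{\{s\ge t\}}\Psi_s\Psi_t^{-1}\mathsf E_t.$$

This formula is jointly measurable, so optional projection gives a progressive version of $P^\nu$. By (3.13), $P$ also has one.

Put $\zeta^k=\Psi^{-1}\mathsf E\eta^k$ and $M^k=\int\zeta^kdW$. Variation of constants gives

$$Z^k=\Psi(M^k-R^k),\qquad R^k=\int\Psi^{-1}\sum_l\mathsf C^l\mathsf E\eta^{k,l}\,ds.$$

By Cauchy–Schwarz and (2.2),

$$\sum_k\|R^k\|^2\le\Gamma\epsilon_n,\qquad\sum_k\|M^k\|^2\le\Gamma,\qquad E\sum_k\|M^k\|^4\le E[\Gamma\epsilon_n]\to0.$$

By Itô's formula, $\sum_kM^k(M^k)^\top-\int\sum_k\zeta^k(\zeta^k)^\top dt$ is a local martingale. Its quadratic variation is at most

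$$C\max_k\|M^k\|^2\int_0^T\Big(\sum_k|\zeta^k|\Big)^2dt,$$

which tends to zero in every $L^\kappa$. Consequently, in every $L^\kappa$,

$$\sup_s\Big|\sum_kZ^k_s(Z^k_s)^\top-\int_0^s\sum_k\bar\Phi^{t,\nu}_s\eta^k_t\,(\bar\Phi^{t,\nu}_s\eta^k_t)^\top dt\Big|\to0.$$

We can write $Q^\nu(y)=\int\bar y_s^\top\mathsf Q(ds)\bar y_s$, where $\mathsf Q$ is a random matrix measure of total variation at most $\Gamma$. Fubini's theorem now gives

$$\sum_kQ^\nu(Y^{k,\nu})-\sum_k\int_0^T\operatorname{tr}\big((\eta^k_t)^\top Q^\nu(\Phi^{t,\nu})\eta^k_t\big)dt\to0\quad\text{in }L^1.$$

Taking expectations and conditioning on $\mathcal F_t$ proves (3.11) for the rounded delays. Let $\nu\to\infty$ and use (3.12) and (3.13). ∎

Call an input *mixed* if, at each time, its $i$-th component is either $u^*_{\tau_i(t)}$ or $v_{\tau_i(t)}$. Put $D(a)=\{t:a_t\ne a^*_t\}$. A finite family $(a^k)$ of mixed inputs is *thin* if $\sum_k\mathbf 1_{D(a^k)}\le N+1$.

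We also put $w_t=\gamma_t+|p_t|+|q_t|+|P_t|\gamma_t^2$, so that $\int_0^Tw^2dt\le\Gamma$.

**Lemma 3.5.** *Let $(a^k)$ and $(\tilde a^k)$ be thin families with the same index set. Put $\xi^k=X^{a^k}-X^*$, $\tilde\xi^k=X^{\tilde a^k}-X^*$ and $F_k=\{t:a^k_t\ne\tilde a^k_t\}$. Then*

$$\sum_k\|\xi^k\|^2+\sum_k|e(a^k)|\le\Gamma,\tag{3.14}$$

$$E\sum_k|e(a^k)-e(\tilde a^k)|\le C\Big(E\sum_k|F_k|\Big)^{1/4},\tag{3.15}$$

$$E\max_k\|\xi^k-\tilde\xi^k\|+E\max_k|e(a^k)-e(\tilde a^k)|\le C\big(E\max_k|F_k|\big)^{1/8}.\tag{3.16}$$

*The constants do not depend on the families.*

*Proof.* Lemma 2.1 applies to $\xi^k-\tilde\xi^k$ with

$$\beta^k=\chi^k=C\tilde\gamma\mathbf 1_{F_k},\qquad\tilde\gamma=\gamma+\max_k\|\tilde\xi^k\|.$$

Taking first $\tilde a^k=a^*$ gives $\sum_k\|\xi^k\|^2\le\Gamma$. Hence $\int_0^T\tilde\gamma^4dt\le\Gamma$ for every thin family $(\tilde a^k)$.

Each time belongs to at most $2N+2$ of the sets $F_k$. Using Lemma 2.1 for each $k$, with exponents $2$ and $4$, we obtain

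$$E\sum_k\|\xi^k-\tilde\xi^k\|^2\le CE\sum_k\int_{F_k}\tilde\gamma^2dt\le C\Big(E\sum_k|F_k|\Big)^{1/2},\tag{3.17}$$

$$E\sum_k\|\xi^k-\tilde\xi^k\|^4\le CE\sum_k|F_k|\int_{F_k}\tilde\gamma^4dt\le C\big(E\max_k|F_k|\big)^{1/2}.\tag{3.18}$$

For a mixed input $a$, assumption (H) gives

$$h(t,0,a_t)=0,\qquad|h_{\mathbf z}(t,\mathbf z,a_t)|\le Cw_t\big(|\mathbf z|+\mathbf 1_{D(a)}(t)\big).\tag{3.19}$$

In (3.4), change first the state and then the input. This yields

$$\begin{aligned}|e(a^k)-e(\tilde a^k)|\le{}&C\|\xi^k-\tilde\xi^k\|\Big[(\|\xi^k\|+\|\tilde\xi^k\|)\int_0^Tw\,dt+\int_{D(a^k)}w\,dt\Big]\\&+C(1+\|\tilde\xi^k\|^2)\int_{F_k}w\,dt.\end{aligned}$$

The squares of the terms in square brackets have sum at most $\Gamma$. Thus

$$\sum_k|e(a^k)-e(\tilde a^k)|\le\Gamma\Big[\Big(\sum_k\|\xi^k-\tilde\xi^k\|^2\Big)^{1/2}+\Big(\sum_k|F_k|\Big)^{1/2}\Big],$$

$$\max_k|e(a^k)-e(\tilde a^k)|\le\Gamma\Big[\max_k\|\xi^k-\tilde\xi^k\|+\max_k|F_k|^{1/2}\Big].$$

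Since $e(a^*)=0$, the first bound completes (3.14). Together with (3.17) and (3.18), the two bounds give (3.15) and (3.16). ∎

**Lemma 3.6.** *The limit (3.5) exists in the norm $E\|\cdot\|_{\rm TV}$, and $K^v$ is carried by the holds.*

*Suppose that every hold is among the values of stopping times $r_1,r_2,\dots$, which are distinct whenever they lie in $[0,T]$. Then*

$$K^v(B)=\sum_je(a^{r_j})\mathbf 1_B(r_j).\tag{3.20}$$

*Proof.* The family $(a^{\delta,j})_j$ is thin, because $\mathcal T(t)$ has at most $N+1$ points.

Let $\delta'<\delta$. Define $\tilde a^j_t=a^{\delta',j}_t$ when $\ell_t(r^{\delta'}_j)\ge\delta$, and $\tilde a^j_t=a^*_t$ otherwise. On the event $\{r^{\delta'}_j=r^\delta_i<\infty\}$, the inputs $\tilde a^j$ and $a^{\delta,i}$ coincide. If $r_j^{\delta'}$ does not occur in the $\delta$-list, then $\tilde a^j=a^*$. By locality,

$$K^{v,\delta}(B)=\sum_je(\tilde a^j)\mathbf 1_B(r^{\delta'}_j).$$

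By (2.3), $\sum_j|\{\tilde a^j\ne a^{\delta',j}\}|\le s_\delta$. Hence (3.15) gives

$$E\|K^{v,\delta}-K^{v,\delta'}\|_{\rm TV}\le C(Es_\delta)^{1/4}\to0.$$

This proves the first assertion.

If $r_j$ is a stopping time, then $a^{r_j}$ is itself an input. Repeat the comparison with the first $J$ of these inputs in place of $(a^{\delta',j})_j$. The bounds (3.14) and (3.15) do not depend on $J$. Let $J\to\infty$ and then $\delta\downarrow0$ to obtain (3.20). ∎

**Lemma 3.7.** *Let $(c^{n,k})_k$ be thin families such that $\epsilon_n:=\max_k|D(c^{n,k})|\to0$ in probability. Then $E\sum_ke(c^{n,k})\to0$.*

*Proof.* Omit $n$, and write $D_k=D(c^k)$ and $\xi^k=X^{c^k}-X^*$. By (3.16), $\rho_n:=\max_k\|\xi^k\|\to0$ in probability.

Let $Y^k$ be as in Lemma 3.4, with $\eta^k_t=\Delta\sigma(t,c^k_t)$. By Taylor's formula, Lemma 2.1 applies to $\xi^k-Y^k$ with

$$\beta^k=C\big(\|\xi^k\|^2+(\gamma+\|\xi^k\|)\mathbf 1_{D_k}\big),\qquad\chi^k=C\big(\|\xi^k\|^2+\|\xi^k\|\mathbf 1_{D_k}\big).$$

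The sum on the right of (2.1) is at most $\Gamma(\rho_n^2+\epsilon_n)$. Therefore $\sum_k\|\xi^k-Y^k\|^2\to0$ in every $L^\kappa$, and

$$E\sum_k|Q(\xi^k)-Q(Y^k)|\to0.$$

By (3.19), replacing $h(t,\boldsymbol\xi^k_t,c^k_t)$ with $h(t,\boldsymbol\xi^k_t,a^*_t)$ in $\sum_ke(c^k)$ causes an error of at most $\Gamma\rho_n$. Define

$$\varpi(\rho)=\int_0^T\sup_{|\mathbf z|\le\sqrt{N+1}\rho}|H_{\mathbf{xx}}(t,\mathbf X^*_t+\mathbf z,a^*_t)-H^*_{\mathbf{xx}}(t)|\,dt+\sup_{|z|\le\rho}|g_{xx}(X^*_T+z)-g_{xx}(X^*_T)|.$$

We have $\varpi\le\Gamma$. By dominated convergence, $\varpi(\rho)\to0$ almost surely as $\rho\downarrow0$. Taylor's formula gives

$$\sum_k\Big|e(c^k)-\tfrac12Q(\xi^k)+\tfrac12\int_0^T\operatorname{tr}\big((\eta^k)^\top P\eta^k\big)dt\Big|\le\Gamma\big(\rho_n+\varpi(\rho_n)\big).$$

The right side tends to zero in $L^1$. Lemma 3.4 finishes the proof. ∎

**Proof of Theorem 3.1.** Let $a^{n,k}$ be the input of $u^{n,k}$. These inputs form a thin family. Once the partition separates the points of $\mathcal T(t)$,

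$$\sum_k\Delta\mathcal H(t,a^{n,k}_t)=\sum_{r\in\mathcal T(t)}\Delta\mathcal H(t,a^r_t).$$

Both sides are bounded by $Cw_t\gamma_t$ for all $n$. By (3.10) and dominated convergence, (3.6) reduces to

$$E\sum_ke(a^{n,k})\to EK^v([0,T]).\tag{3.21}$$

Fix $\delta>0$. For a Borel set $\Lambda\subset[0,\infty)$, let $a^{n,k}[\Lambda]$ be the mixed input that uses $v$ in component $i$ exactly when

$$\tau_i(t)\in I_{n,k}\quad\text{and}\quad\ell_t(\tau_i(t))\in\Lambda.$$

Consider the three thin families

$$c^{n,k}=a^{n,k}[\{0\}],\qquad\hat a^{n,k}=a^{n,k}[[\delta,\infty)],\qquad\tilde a^{n,k}=a^{n,k}[\{0\}\cup[\delta,\infty)].$$

*Step 1: removing the beginnings of the holds.* By (2.3), $\sum_k|\{a^{n,k}\ne\tilde a^{n,k}\}|\le s_\delta$. Thus (3.15) gives, uniformly in $n$,

$$E\sum_k|e(a^{n,k})-e(\tilde a^{n,k})|\le C(Es_\delta)^{1/4}.\tag{3.22}$$

*Step 2: the part without holds.* The finite random measure

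$$\mu(B)=\sum_i|\{t:\tau_i(t)\in B,\ \ell_t(\tau_i(t))=0\}|$$

has no atoms, by (2.3) with the threshold tending to zero. Hence $\max_k\mu(I_{n,k})\to0$ almost surely. Both $D(c^{n,k})$ and $\{\tilde a^{n,k}\ne\hat a^{n,k}\}$ have Lebesgue measure at most $\mu(I_{n,k})$. Lemma 3.7 and (3.16) give

$$E\sum_ke(c^{n,k})\to0,\qquad E\max_k\big(|e(c^{n,k})|+|e(\tilde a^{n,k})-e(\hat a^{n,k})|\big)\to0.\tag{3.23}$$

*Step 3: separating the two parts.* If $I_{n,k}$ contains no $r^\delta_j$, then $\tilde a^{n,k}=c^{n,k}$ and $\hat a^{n,k}=a^*$. By locality,

$$e(\tilde a^{n,k})-e(c^{n,k})-e(\hat a^{n,k})=0$$

for such $k$. At most $NT/\delta$ indices remain. Therefore (3.23) implies

$$E\sum_ke(\tilde a^{n,k})-E\sum_ke(\hat a^{n,k})\to0.$$

*Step 4: the holds.* With probability tending to one, the partition separates the points $r^\delta_j$. On that event, $\hat a^{n,k}=a^{\delta,j}$ whenever $r^\delta_j\in I_{n,k}$. Locality then gives $\sum_ke(\hat a^{n,k})=K^{v,\delta}([0,T])$. Both sides are bounded in $L^2$ by (3.14), so the expectations converge.

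Combining the four steps,

$$\limsup_n\Big|E\sum_ke(a^{n,k})-EK^{v,\delta}([0,T])\Big|\le C(Es_\delta)^{1/4}.$$

Letting $\delta\downarrow0$ and using Lemma 3.6 proves (3.21), and hence (3.6).

Now let $u^*$ be optimal and let $A$ be predictable. The control $v^A=v\mathbf 1_A+u^*\mathbf 1_{A^c}$ is admissible, and $G^{v^A}=\mathbf 1_AG^v$. The input $a^{\delta,j}$ built from $v^A$ equals the one built from $v$ when $(r^\delta_j,\omega)\in A$, and equals $a^*$ otherwise. By locality, $K^{v^A}=\mathbf 1_AK^v$.

Apply (3.6) to $v^A$. Every term on the left is nonnegative, which proves (3.7). ∎

For a delay of the kind considered in [11], the condition becomes pointwise.

**Corollary 3.8.** *Assume (H) and $N=1$. Let $\tau=\tau_1$ have continuous, strictly increasing paths with an absolutely continuous inverse $\theta$. If $u^*$ is optimal and $v$ is admissible, then, $dt\times\mathbb P$-almost everywhere,*

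$$\Delta\mathcal H(t,v_t,v_t)\ge0\qquad\text{on }\{\tau(t)=t\},$$

*and, on $\{\tau(t)<t\}$,*

$$\Delta\mathcal H(t,v_t,u^*_{\tau(t)})+E\big[\mathbf 1_{\{t<\tau(T)\}}\theta'(t)\,\Delta\mathcal H(\theta(t),u^*_{\theta(t)},v_t)\,\big|\,\mathcal F_t\big]\ge0.$$

*Proof.* There are no holds, so $K^v=0$. In (3.3), change variables in the term $r=\tau(t)<t$, using that $r<\theta(r)$ is equivalent to $\tau(r)<r$. This shows that $G^v$ has a density with respect to Lebesgue measure. For almost every $t$, the predictable projection of this density is its conditional expectation given $\mathcal F_t$. Now apply (3.7). ∎

The next result determines when the hold measure can be omitted.

**Theorem 3.9.** *Fix the delays, and let $U$ have at least two points. The following are equivalent.*

1. *Almost surely there are no holds.*
2. *For all data satisfying (H), every optimal control satisfies $E\int\mathbf 1_A\,dG^v\ge0$ for all admissible $v$ and predictable $A$.*

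*Proof.* Theorem 3.1 shows that 1 implies 2.

Suppose that holds occur with positive probability. Then there are $\delta,j$ and $i\ge1$ such that the progressive set

$$D=\{t\ge S^\delta_j:\tau_i(t)=r^\delta_j\}$$

has positive length with positive probability. Put $z_t=|D\cap[0,t]|$. Choose distinct $\alpha_0,\alpha_1\in U$ and a bounded smooth function $\phi$ with $\phi(\alpha_0)=0$ and $\phi(\alpha_1)=1$. Take $d=1$, $X_0=0$, $\sigma=0$, and

$$b=\mathbf 1_D\,\phi(a_i),\qquad g(x)=e^{-1/x^2},\qquad f=-\tfrac12\mathbf 1_D\,\phi(a_i)\,g'(\phi(a_i)z_t),$$

with $g(0)=0$. These data satisfy (H).

For every control, $\phi(u_{\tau_i(t)})$ is pathwise constant on $D$. Hence $\int_0^Tf\,dt=-\frac12g(X_T)$, and $J(u)=\frac12Eg(X_T)\ge0$. So $u^*\equiv\alpha_0$ is optimal, with $X^*=0$ and $p=q=P=0$. For $v\equiv\alpha_1$,

$$EG^v([0,T])=-\tfrac12Eg(z_T)<0.$$

Thus 2 fails. ∎

In this example, replace the terminal cost by zero and keep $f$. No state derivative of the data along $X^*$ changes. The limit (3.6), however, changes from $\frac12Eg(z_T)$ to $-\frac12Eg(z_T)$. Thus the hold measure cannot in general be expressed through such derivatives, of any order.

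For convex perturbations there is no hold term.

**Theorem 3.10.** *Let $U$ be convex. Keep the measurability assumptions of (H), and replace the others by the following:*

- *$b,\sigma,f,g$ are $C^1$ in the state and control variables;*
- *$b,\sigma$ have bounded derivatives, and the derivatives of $f,g$ have linear growth;*
- *the values of $b,\sigma,f,g$ at the origin are bounded.*

*Admit all predictable $U$-valued controls with $\mathbf u\in\mathbb H^2$. If $u^*$ is optimal, then for all admissible $v$ and predictable $A$,*

$$E\sum_{i=0}^N\int_0^T\mathbf 1_A(\tau_i(t))\,H^*_{a_i}(t)\,(v-u^*)_{\tau_i(t)}\,dt\ge0.\tag{3.24}$$

*Proof.* Put $u^\varepsilon=u^*+\varepsilon\mathbf 1_A(v-u^*)$, with state $X^\varepsilon=X^*+\xi$. Lemma 2.1 gives $E\|\xi\|^2\le C\varepsilon^2$. By (3.8),

$$\begin{aligned}J(u^\varepsilon)-J(u^*)={}&E\int_0^T\big[H(t,\mathbf X^\varepsilon_t,\mathbf u^\varepsilon_t)-H^*(t)-H^*_{\mathbf x}(t)\boldsymbol\xi_t\big]dt\\&+E\big[g(X^\varepsilon_T)-g(X^*_T)-g_x(X^*_T)\xi_T\big].\end{aligned}$$

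The gradients of $H$ and $g$ at the intermediate points converge in measure to their starred values, and their squares are uniformly integrable. They therefore converge in $L^2$. By Cauchy–Schwarz, the right side equals $\varepsilon$ times the left side of (3.24), plus $o(\varepsilon)$. ∎

For the delay of Corollary 3.8, inequality (3.24) becomes

$$\Big\{H^*_{a_0}(t)+E\big[\mathbf 1_{\{t<\tau(T)\}}\theta'(t)H^*_{a_1}(\theta(t))\,\big|\,\mathcal F_t\big]\Big\}(v_t-u^*_t)\ge0.$$

This is the condition derived in [11]. The factor $\theta'$ appears in Lemma 3.4 of that paper, although it is missing from the displayed inequality of its Theorem 3.1.

## 4 Linear quadratic case

Let $d=m=N=1$. Let $0=r_0<r_1<r_2<\cdots$, where $r_1,r_2,\dots$ are the jump times of a Poisson process of rate $\lambda$, independent of $W$. Use the augmented filtration generated by these two processes, and put $\tau(t)=\max\{r_j:r_j\le t\}$.

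For a nonempty compact set $U\subset\mathbb R$ and constants $\sigma_0,c$, consider

$$dX_t=u_{\tau(t)}\,dt+\sigma_0u_t\,dW_t,\qquad J(u)=E\int_0^T\Big[\tfrac12(X_t-X_{\tau(t)})^2-cu_t\Big]dt.\tag{4.1}$$

Define

$$m_j(t)=\int_0^{T-t}s^je^{-\lambda s}ds,\qquad R_t=\sigma_0^2m_0(t)+\lambda m_2(t).$$

**Theorem 4.1.** *For an admissible control $u^*$ in (4.1), the following are equivalent.*

1. *$u^*$ is optimal.*
2. *$u^*$ satisfies (3.7) for all admissible $v$ and predictable $A$.*
3. *$u^*_0$ is almost surely a point of $U$ nearest to $0$, and $u^*_t$ is $dt\times\mathbb P$-almost everywhere a point of $U$ nearest to $c/R_t$.*

*If $U=\{0,1\}$ and $\sigma_0^2m_0(0)<2c<R_0$, then no admissible control satisfies condition 2 with $K^v$ omitted.*

*Proof.* The process $W$ remains a Brownian motion when the whole Poisson path is added to $\mathcal F_0$. Hence the stochastic integrals below have conditional mean zero given that path. Since

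$$X_t-X_{\tau(t)}=(t-\tau(t))u_{\tau(t)}+\sigma_0\int_{\tau(t)}^tu_s\,dW_s,$$

the Itô isometry and the compensation formula give

$$J(u)=E\Big[\tfrac12m_2(0)u_0^2+\int_0^T\big(\tfrac12R_tu_t^2-cu_t\big)dt\Big].\tag{4.2}$$

The smallest pointwise minimizer is a Borel function of $t$. Thus 1 and 3 are equivalent.

We next compute the terms of (3.7). Put $Z_t=X^*_t-X^*_{\tau(t)}$. Then $H^*_{x_0}=Z$ and $H^*_{x_1}=-Z$, so (3.1) gives

$$p_t=E\Big[\int_t^TZ_s\mathbf 1_{\{\tau(s)\le t\}}ds\,\Big|\,\mathcal F_t\Big]=m_0(t)Z_t+m_1(t)u^*_{\tau(t)},\qquad q_t=\sigma_0m_0(t)u^*_t.$$

Also $\Phi^t_s=\mathbf 1_{\{s\ge t\}}$, and therefore $P_t=m_0(t)$ for $t>0$.

Write $\Delta=v-u^*$. The term $r=t$ in (3.3) has density

$$\tfrac12\sigma_0^2m_0(t)\big(v_t^2-(u^*_t)^2\big)-c\Delta_t.$$

The term $r=\tau(t)$ puts mass $\Delta_{r_j}\int_{r_j}^{r_{j+1}\wedge T}p_t\,dt$ at each $r_j<T$. The conditional expectation of this mass given $\mathcal F_{r_j}$ is

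$$\Delta_{r_j}u^*_{r_j}\int_0^{T-r_j}e^{-\lambda s}\big[s\,m_0(r_j+s)+m_1(r_j+s)\big]ds=\Delta_{r_j}u^*_{r_j}m_2(r_j).$$

For the input $a^{r_j}$, we have $\xi_t-\xi_{\tau(t)}=\Delta_{r_j}(t-r_j)\mathbf 1_{[r_j,r_{j+1})}(t)$. Hence

$$e(a^{r_j})=\tfrac12\Delta_{r_j}^2\int_{r_j}^{r_{j+1}\wedge T}(t-r_j)^2dt,\qquad E[e(a^{r_j})\mid\mathcal F_{r_j}]=\tfrac12\Delta_{r_j}^2m_2(r_j).$$

By (3.20) and the compensation formula, the left side of (3.7) equals

$$E\Big[\tfrac12\mathbf 1_A(0)\,m_2(0)\big(v_0^2-(u^*_0)^2\big)+\int_0^T\mathbf 1_A(t)\Big(\tfrac12R_t\big(v_t^2-(u^*_t)^2\big)-c\Delta_t\Big)dt\Big].\tag{4.3}$$

Condition 3 makes this nonnegative. Conversely, taking constant controls $v$ from a countable dense subset of $U$ shows that 2 implies 3.

Omitting $K^v$ subtracts $\frac12\lambda m_2(t)\Delta_t^2$ from the integrand in (4.3). Let $U=\{0,1\}$ and $v=1-u^*$. The resulting density is

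$$\tfrac12\sigma_0^2m_0(t)-c\quad\text{where }u^*_t=0,\qquad c-\tfrac12R_t-\tfrac12\lambda m_2(t)\quad\text{where }u^*_t=1.$$

Under the stated inequalities, both are negative on some interval $(0,t_0)$. Taking $A=(0,t_0)\times\Omega$ proves the last assertion. ∎
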